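# The Price of a Bounded Buffer in Replay-Guided Environment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Prioritized Level Replay (PLR$^\perp$) trains an agent only on a buffer of $K$ levels curated from a random generator. Its minimax regret guarantee holds at equilibrium against a teacher that may play any level. We ask how many random levels are needed before the guarantee holds at equilibrium on the buffer itself. Call a set of levels *$\alpha$-faithful* if every policy's excess worst-case regret is at most $\alpha$ times its excess regret on that set. Suppose that $N$ random levels contain such a set of size $d$ with probability at least $1/2$.

For every fixed real $\alpha>1$ and large $N/K$, we construct environments with $d=O(\log^2N)$ in which every curator needs $\Omega(K(N/K)^\alpha/\log N)$ random levels. Until then, with high probability, the equilibrium policy fails on at least 90% of all levels. The exponent is exact. In every finite environment satisfying the supposition, a curator that knows the environment and the generator needs only $K(N/K)^\alpha$ levels up to polylogarithmic factors, provided that $K\le N$ exceeds $d$ by such factors. Curators that see only the scores of equilibrium policies can need $(N/K)^{\Omega(d)}$ levels. In our main construction, giving constant weight to $4K$ uncurated levels restores minimax regret with probability at least $0.9$.

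## 1 Introduction

The robustness of a reinforcement learning agent depends on the environment configurations, or *levels*, on which it is trained. Unsupervised Environment Design (UED) [1] gives the choice of levels to a teacher that maximizes the student's regret. At a Nash equilibrium (NE) of this game, the student minimizes its worst-case regret.

Jiang et al. [2] argued that the teacher need not design anything. In their Dual Curriculum Design framework, a generator proposes levels and a *curator* keeps some of them for replay. With a random generator this recovers Prioritized Level Replay (PLR) [3]. They showed that training on a fraction $1-p$ of uncurated levels costs $O(1-p)$ in worst-case regret at NE, and that this order is attained. Their method PLR$^\perp$ therefore trains on the buffer alone. Later work has sought better scores for deciding which levels to keep [4, 5].

The analysis of [2] lets the curator play any level. An actual curator holds at most $K$ levels, and it must decide what to evict before seeing what comes next. This matters when levels are useful in combination, for example when no single level rules out a shortcut but a particular group of levels does.

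In this paper we determine the worst-case cost of this restriction, up to polylogarithmic factors. We keep the equilibrium idealization of [2] and apply it to the current buffer. Our benchmark is an offline curator that can pick an $\alpha$-faithful set of $d$ levels from a pool of $N$. The parameter $\alpha$ is a condition number, converting optimization error on the buffer into worst-case regret. Online, it becomes the *exponent* of the number of levels required.

Our contributions are the following. (i) For every real $\alpha>1$ and large $N/K$, we construct environments in which any curator needs $\Omega(K(N/K)^\alpha/\log N)$ random levels, whatever its scores, eviction rule or knowledge (Section 3). (ii) We match this bound up to polylogarithmic factors in $N$ and the number of levels, using a fully informed curator whose buffer exceeds $d$ by such factors (Section 4). (iii) We show that curators limited to the scores of equilibrium policies can need exponentially many levels in $d$. We also show that a bounded buffer can reverse the equilibrium comparison between PLR and PLR$^\perp$ (Section 5).

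## 2 Background

### 2.1 Unsupervised Environment Design

An *environment* consists of a finite set of levels $\Theta$, a finite set of deterministic policies $\Pi$, values $V^\theta(\pi)\in[0,1]$, and a generator distribution $\mu$ on $\Theta$. A *policy* is a mixture $\pi\in\Delta(\Pi)$, and values extend linearly. For a level $\theta$ and a nonempty $S\subseteq\Theta$, write

$$r(\pi,\theta)=\max_{\pi'}V^\theta(\pi')-V^\theta(\pi),\qquad r(\pi,S)=\max_{\theta\in S}r(\pi,\theta).$$

The worst-case regret of $\pi$ is $R(\pi)=r(\pi,\Theta)$, and the minimax regret is $R^*=\min_\pi R(\pi)$.

We call $\pi$ an *$\eta$-solution* of $S$ if $r(\pi,S)\le\min_{\pi'}r(\pi',S)+\eta$. Consider a student maximizing return against a teacher maximizing regret over $S$. By the minimax theorem, the student's NE strategies are exactly the $0$-solutions. If neither player can gain more than $\eta/2$ by deviating, the student plays an $\eta$-solution.

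### 2.2 Curation with a Bounded Buffer

The generator draws $\theta_1,\theta_2,\dots$ independently from $\mu$. A *curator* maintains buffers satisfying

$$\Lambda_0=\emptyset,\qquad \Lambda_t\subseteq\Lambda_{t-1}\cup\{\theta_t\},\qquad|\Lambda_t|\le K.$$

Its choices may be randomized and may depend on the whole past. Unless we say otherwise, it knows the environment, including $\mu$, and has unlimited computation. The buffer update of PLR$^\perp$ is a curator for every score, prioritization and staleness coefficient.

### 2.3 Faithful Buffers

**Definition 1.** A nonempty set $S\subseteq\Theta$ is *$\alpha$-faithful* if

$$R(\pi)-R^*\le\alpha\,\big(r(\pi,S)-R^*\big)\qquad\text{for all }\pi\in\Delta(\Pi).$$

For $d\le\min(N,|\Theta|)$, an environment is *$(N,d,\alpha)$-curatable* if, with probability at least $1/2$, $N$ independent draws from $\mu$ contain an $\alpha$-faithful set of at most $d$ levels.

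Every $\eta$-solution of an $\alpha$-faithful set satisfies $R(\pi)\le R^*+\alpha\eta$. In particular, all its equilibrium policies have minimax regret. Supersets of faithful sets are faithful. The set $\Theta$ is $1$-faithful, which is the setting of the guarantee in [2].

## 3 The Limits of Curation

Our main theorem says that a small faithful buffer can be easy to select from a pool and much harder to assemble from a stream.

**Theorem 1.** *For every $\alpha>1$ there is a constant $C_\alpha$ such that the following holds. Let $c\in(0,1/2]$, let $K\ge1$ and $N\ge C_\alpha K$ be integers, and put*

$$g=\frac{\alpha}{1+c(\alpha-1)},\qquad \ell=\lceil3\alpha\ln N\rceil,\qquad n=\left\lfloor K\Big(\frac N{16K}\Big)^{g}\right\rfloor .$$

*There is an $(N,\ell^2,\alpha)$-curatable environment with $n\ge10N$ levels, uniform $\mu$ and $R^*=c$ in which every curator fails as follows. With probability at least $1-1/n$, for all $t\le n/(8\ell)$ with $\Lambda_t\neq\emptyset$ and all $\eta\ge0$, every $\eta$-solution $\pi$ of $\Lambda_t$ satisfies*

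$$\mathbb E_{\theta\sim\mu}\,r(\pi,\theta)\ \ge\ \Big(1-\frac{2\eta}c\Big)\Big(1-\frac Kn\Big).$$

The failure concerns average regret under the generator, so it is not caused by a few rare test levels. It also survives any tie-breaking by the student. For constant $c$ it tolerates a constant equilibrium error $\eta$. For $c=1/\ln N$ it lasts for $\Omega_\alpha(K(N/K)^\alpha/\log N)$ draws.

The environment has a single step. The student either plays a safe action, which has regret $c$ everywhere, or a shortcut that solves a chosen list of at most $K$ levels and fails elsewhere. Certain groups of levels are in conflict, in that no shortcut solves too many members of one group. The student abandons shortcuts only when the buffer contains a large part of a group.

For intuition, suppose that the groups are $N^2$ disjoint pairs. A pool of about $N$ levels contains a pair by the birthday paradox. A curator holding $K$ levels waits about $N^2/K$ draws for one of their partners. Overlapping random groups extend this effect to every real exponent. The proofs of all our results are in Appendix A.

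## 4 Matching the Lower Bound

One might expect the true exponent to grow with $d$, as it does for exact imitation of an offline selection [8]. The next theorem shows that it does not.

**Theorem 2.** *Consider an $(N,d,\alpha)$-curatable environment with $\alpha\ge1$. Let $b>1$, $J=\lfloor\log_bd\rfloor+1$ and $Q=\lfloor\log_b|\Theta|\rfloor+1$, and suppose that $2dQ\le K\le N$. Then a curator that knows the environment can reach an $\frac{\alpha b}{b-1}$-faithful buffer using, in expectation, at most*

$$4QK\Big(\frac{87JN}{K}\Big)^{b^3\alpha}$$

*draws.*

The curator imitates an offline selection one level at a time. If the next level would take too long to arrive, the curator *imagines* it and continues without it. Selecting from a pool carries a limited amount of information, and each imagined level uses up a large share. Hence less than a $1/\alpha$ fraction of the selection, by importance, has to be imagined. An $\alpha$-faithful set tolerates this loss. Algorithm 1 outlines the procedure.

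> **Algorithm 1: Curation by imitation**
>
> Let $U$ be the set of levels that are a worst level for some policy. While $U\neq\emptyset$:
>
> 1. Consider the offline curator that picks a faithful set from a pool and ranks its levels by their average importance for $U$.
> 2. Imitate its selection in blocks, highest ranks first. Obtain each level by rejection sampling if that is cheap, and otherwise imagine it.
> 3. If few highly ranked levels were imagined, keep the real selected levels and remove from $U$ the levels that they protect. Evict everything else stored in this attempt.

Taking $b=1+1/\ln N$ gives the same exponent as Theorem 1.

**Corollary 1.** *Fix $\alpha>1$ and a sufficiently large $C=C(\alpha)$. Let $d=\lceil3\alpha\ln N\rceil^2$ and $C\ln^4N\le K\le N/C$. Consider $(N,d,\alpha)$-curatable environments with at most $N^\alpha$ levels. Let $T^*$ be the worst case, over these environments, of the least expected number of draws needed to reach a buffer whose $0$-solutions all have minimax regret. Then*

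$$\Omega_\alpha\Big(\frac1{\log N}\Big)\ \le\ \frac{T^*}{K(N/K)^\alpha}\ \le\ O_\alpha\big(\log^{2\alpha+2}N\big).$$

For approximate minimax regret, the dependence on $N$ becomes linear once the buffer is large compared with the student's capacity $\ln|\Pi|$.

**Proposition 1.** *Consider an $(N,d,\alpha)$-curatable environment. Let $\varepsilon\in(0,1)$, $k=\lceil\varepsilon^{-2}\ln(2|\Theta|)\rceil$ and $s=\lceil k\ln|\Pi|\rceil+1$. If $K\ge ds$, there is a curator, knowing the environment, that stops after $2Ns$ draws in expectation. With probability at least $1-1/e$, every $\eta$-solution of its final buffer satisfies $R(\pi)\le R^*+\alpha\eta+(\alpha+1)\varepsilon$.*

The environments of Theorem 1 have $\ln|\Pi|\le K\ln(n+1)$. For constant $\varepsilon$, their buffers therefore miss this condition by at most a polylogarithmic factor.

## 5 Consequences for PLR$^\perp$

### 5.1 Curating by Scores

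PLR$^\perp$ knows much less than the curator of Theorem 2. Call a curator *score-based* if it learns about the environment only in the following way. After each step with $\Lambda_t\neq\emptyset$, it receives a $0$-solution of $\Lambda_t$. It may query the rewards and exact regrets of the policies received so far, on any levels. This includes PLR$^\perp$ with a perfect regret estimator, when its student is idealized as solving each buffer.

**Theorem 3.** *Let $\alpha>1$, $c\in(0,1/2]$ and $\delta=(1-c)(1-1/\alpha)$. Suppose that $1/\delta\le d\le K$ and $\zeta:=4eK/(\delta N)\le1$. For every score-based curator and every $T$, there is an $(N,d,\alpha)$-curatable environment with $N$ levels, uniform $\mu$ and $R^*=c$ that has the following property. With probability at least $1-T\zeta^{\delta d}$, the unique $0$-solution of each nonempty $\Lambda_t$ with $t\le T$ has regret $1$ on every level outside $\Lambda_t$.*

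For example, take $\alpha=2$, $c=1/5$, $d=K\ge3$ and $N=55K$. There are only $55K$ levels, yet the probability of success within $T$ draws is at most $T2^{-0.4K}$. A student that has memorized its buffer gives all other levels the same score, so the scores do not indicate which ones to keep.

### 5.2 The Cost of Discarding Uncurated Levels

With an unrestricted curator, giving it weight $p=1$ is optimal for worst-case regret at NE [2]. With a bounded buffer, the comparison can reverse.

**Corollary 2.** *In the environment of Theorem 1, let the student train on a mixture with two parts. The first is the empirical distribution of the first $4K$ draws, with weight $1-p>4c$. The second is any distribution chosen by the curator, with weight $p$. With probability at least $0.9$, whatever the curator chooses, the student's unique best response is the minimax regret policy.*

Take $c=0.1$ and $p=1/2$. With these probabilities, PLR has equilibrium regret $0.1$ on every level after $4K$ draws. By Theorem 1, the equilibrium of PLR$^\perp$ has average regret at least $0.9$ for $n/(8\ell)$ draws.

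## 6 Related Work

The equilibrium guarantees of [1, 2] do not restrict the teacher to a curated buffer. Monette et al. [6] prove convergence to approximate first-order equilibria on a static set of levels, and treat buffer replacement as a practical heuristic. Improved scores [4, 5] fall under Theorem 1 whenever they are used to curate a fixed generator. Methods that edit levels, such as ACCEL [7], do not.

The closest result that we know is due to Sabato and Hess [8]. They exactly emulate, from a stream, an algorithm that selects $d$ elements from a pool of $N$. Their emulator needs no knowledge of $\mu$ and uses at most $N^2(eN/(d-1))^{d-1}$ draws in expectation. They also prove a lower bound with exponent $(d-1)/2$ for emulators that select only $d$ elements. Our lower bound allows eviction, spare capacity and any buffer that makes the student robust. Our upper bound shows that, with $\mu$ known, this goal has exponent $\alpha$ regardless of $d$.

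Our techniques are related to prophet inequalities. Forcing an online algorithm to commit to one of many groups is the idea behind the lower bound of Babaioff, Immorlica and Kleinberg [9]. Rubinstein [10] obtains logarithmic approximations by charging skipped items to a conditional probability, and his algorithm also pretends to have received some items. Lemma 2 uses a similar accounting. Rubinstein and Singla [11] extend this approach to nonadditive objectives. These works compare online and offline algorithms on equally many samples. Brustle et al. [12] study the value of extra samples for single-choice problems and auctions. Proposition 1 rests on the standard sparsification of mixed strategies [13].

## 7 Discussion

We have shown how far better curation alone can take the equilibrium guarantee of PLR$^\perp$. In the setting of Corollary 1, a bounded buffer turns a pool of size $N$ into a stream of length $K(N/K)^\alpha$, up to polylogarithmic factors. No improvement to the scoring function removes this worst-case cost.

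The lower bounds concern a student at or near equilibrium on its current buffer. A student that adapts slowly can retain information from evicted levels, and our results do not limit it. The hard environments are worst-case constructions with exponentially many actions, and we make no claim about standard benchmarks. The curator of Theorem 2 establishes tightness and is not computationally efficient.

Two questions remain open. One is whether the polylogarithmic gap can be closed. The other is what kind of evaluation, short of knowing the environment, suffices to attain the exponent $\alpha$.

## A Theoretical Results

### A.1 Shortcut Environments

Both lower bounds use the following construction. Fix $\alpha>1$ and $c\in(0,1/2]$, and put

$$\delta=(1-c)\Big(1-\frac1\alpha\Big),\qquad\text{so that}\qquad 1-\delta=c+\frac{1-c}\alpha=\frac1g .$$

Let $\Theta=[n]$ with uniform $\mu$. Let $\mathcal F$ be a nonempty collection of $d$-subsets of $\Theta$, called *groups*, where $\delta d\ge1$. A set $A\subseteq\Theta$ is *admissible* if $1\le|A|\le K$ and $|A\cap F|\le\delta d$ for every group $F$.

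The student observes nothing and takes one action. There is one safe action, and one shortcut for each admissible set. With $\tau=c/(2K)$, the rewards are as follows.

| Action | Reward on level $\theta$ |
|---|---|
| safe | $1-c$ |
| shortcut $A$, when $\theta\in A$ | $1-\tau(\lvert A\rvert-1)$ |
| shortcut $A$, when $\theta\notin A$ | $0$ |

Singletons are admissible, so every level has optimal value $1$, and regret equals one minus reward. There are at most $(n+1)^K$ actions.

**Lemma 1.** *(a) $R^*=c$, the safe action is the unique minimax regret policy, and every group is $\alpha$-faithful.*

*(b) If $S$ is admissible, its unique $0$-solution is the shortcut $S$. Every $\eta$-solution of $S$ has average regret at least $(1-2\eta/c)(1-K/n)$ under $\mu$.*

*Proof.* Let $\pi$ put total weight $\lambda$ on shortcuts.

(a) Every shortcut has regret $1$ on at least $(1-\delta)d$ levels of a group $F$. Averaging over $F$ gives

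$$r(\pi,F)\ge(1-\lambda)c+\lambda(1-\delta)=c+\lambda(1-c)/\alpha .$$

Also $R(\pi)\le c+\lambda(1-c)$. These two inequalities give all three claims.

(b) Let $k=|S|$ and $v=\tau(k-1)\le c/2$. The shortcut $S$ has regret $v$ throughout $S$. A shortcut $A$ with $|A\cap S|=j$ has average regret over $S$ equal to

$$\frac{k-j}k+\frac jk\,\tau(|A|-1)\ \ge\ \frac{k-j}k+\frac{\tau j(j-1)}k\ =\ v+\frac{k-j}k\big(1-\tau(k+j-1)\big).$$

Since $\tau(k+j-1)<1$, this exceeds $v$ when $j<k$. If $j=k$ and $A\ne S$, the inequality is strict, so the average again exceeds $v$. The safe action has regret $c\ge v+c/2$.

An $\eta$-solution has average regret at most $v+\eta$ over $S$. It must therefore have $(1-\lambda)c/2\le\eta$, and for $\eta=0$ it must be the shortcut $S$. Finally, every shortcut has regret $1$ on at least $n-K$ levels. ∎

### A.2 Proofs of the Lower Bounds

For Theorem 1 we choose enough random groups that a pool contains one, but few enough that no buffer is close to many of them. The curator must then wait for specific levels.

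*Proof of Theorem 1.* Put $d=\ell^2$. Uniformly in $c$, we have $2\alpha/(\alpha+1)\le g\le\alpha$ and $\delta\ge(\alpha-1)/(2\alpha)$. We can therefore choose $C_\alpha\ge16$ so that

$$n\ge10N,\qquad d\le N/4,\qquad\delta\ell\ge1.$$

Since $n\le N^\alpha$, we also have $\ell\ge3\ln n\ge\log_2n$. Put $i=\lfloor\delta d\rfloor-\ell+1$. Then $i\ge1$ and $d-i\le d/g+\ell$.

Let $\mathcal F$ consist of $M=\lceil3(4n/N)^d\rceil\le4(4n/N)^d$ independent uniform $d$-subsets of $[n]$. We show that two properties hold together with positive probability.

*Property 1: $N$ draws contain a group with probability at least $1/2$.* The expected number of draws that repeat an earlier draw is at most $N^2/(2n)\le N/20$. With probability at least $0.9$, there are thus at least $N/2$ distinct levels.

A fixed set of at least $N/2$ levels contains a uniform $d$-subset with probability at least

$$\Big(\frac{N/2-d}{n}\Big)^d\ge\Big(\frac N{4n}\Big)^d.$$

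It therefore contains no group with probability at most $e^{-3}<0.05$. The failure probability over both $\mathcal F$ and the draws is below $0.15$. By Markov's inequality, $\mathcal F$ has Property 1 with probability at least $0.7$.

*Property 2: every set $A$ with $|A|\le K$ meets fewer than $n$ groups in $i$ or more levels.* For a uniform $d$-subset $F$,

$$\Pr\big[|F\cap A|\ge i\big]\le\binom di\Big(\frac Kn\Big)^i\le2^d\Big(\frac Kn\Big)^i.$$

The expected number of such groups is therefore at most

$$4\Big(\frac{8K}N\Big)^d\Big(\frac nK\Big)^{d-i}\le4\Big(\frac{8K}N\Big)^d\Big(\frac nK\Big)^{d/g}n^\ell\le4\Big(\frac{8K}N\Big)^d\Big(\frac N{16K}\Big)^d2^d=4 .$$

This number is binomial, so it reaches $n$ with probability at most $4^n/n!$. By a union bound over at most $2^n$ sets $A$, Property 2 fails with probability at most $8^n/n!<0.1$.

Fix $\mathcal F$ with both properties. By Lemma 1(a), its shortcut environment is $(N,d,\alpha)$-curatable with $R^*=c$.

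*The buffer stays admissible.* Let $T=\lfloor n/(8\ell)\rfloor$. Suppose that a nonempty $\Lambda_t$ with $t\le T$ is inadmissible. Then some group $F$ satisfies $|\Lambda_t\cap F|\ge\lfloor\delta d\rfloor+1=i+\ell$.

Let $s$ be the first time at which $|\Lambda_s\cap F|\ge i$. At most one level enters per step, so $|\Lambda_s\cap F|=i$. Hence at least $\ell$ of the draws $\theta_{s+1},\dots,\theta_{s+T}$ lie in $F$.

Now fix $s\le T$ and condition on the history through time $s$. By Property 2, fewer than $n$ groups meet $\Lambda_s$ in at least $i$ levels. Each of them receives $\ell$ or more of the next $T$ draws with probability at most

$$\binom T\ell\Big(\frac dn\Big)^\ell\le\Big(\frac{eTd}{\ell n}\Big)^\ell\le(e/8)^\ell\le e^{-\ell}\le n^{-3}.$$

Summing over these groups and over $s$ gives at most $Tn\cdot n^{-3}\le1/n$. Outside this event, every nonempty buffer through time $T$ is admissible, and Lemma 1(b) applies. ∎

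*Proof of Corollary 2.* Since $n\ge40K$, the expected number of repeats among $4K$ draws is at most $K/5$. With probability at least $0.9$, the draws include at least $2K$ distinct levels. Every shortcut then fails on at least $K$ of the $4K$ draws. Its expected regret under the training mixture is at least $(1-p)/4>c$, whereas the safe action has regret $c$. ∎

For Theorem 3 we hide all the groups in a small random set, about which the scores reveal nothing.

*Proof of Theorem 3.* Let $n=N$, and note that $4d\le N$. For a set $Z\subseteq[N]$ of size $4d$, let $\mathcal F$ consist of all $d$-subsets of $Z$.

In expectation, $N$ draws miss at most $4d/e$ levels of $Z$. They miss more than $3d$ with probability at most $4/(3e)<1/2$. By Lemma 1(a), the shortcut environment is $(N,d,\alpha)$-curatable with $R^*=c$.

Choose $Z$ uniformly. Define a reference run of the curator by always supplying the shortcut $\Lambda_t$, with the rewards in the table and regret equal to one minus reward. This run is independent of $Z$. Use the same draws and internal randomness in the true run. By Lemma 1(b), the two runs agree up to and including the first nonempty inadmissible buffer.

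Let $m=\lfloor\delta d\rfloor+1$. A fixed nonempty set of at most $K$ levels is inadmissible only if it contains $m$ levels of $Z$. This has probability at most

$$\binom{4d}m\Big(\frac KN\Big)^m\le\Big(\frac{4edK}{mN}\Big)^m\le\zeta^{\delta d}.$$

By a union bound along the reference run, a nonempty inadmissible buffer occurs by time $T$ with probability at most $T\zeta^{\delta d}$. Some fixed $Z$ satisfies the same bound, and Lemma 1(b) completes the proof. ∎

### A.3 Imitating an Offline Selection

The next lemma is the core of the upper bound. It reproduces a ranked offline selection from the stream while losing only a small fraction of *every prefix* of the ranking.

**Lemma 2.** *Let $b>1$, $\beta\ge1$ and $J=\lfloor\log_bd\rfloor+1$. Let $L\ge d$ be an integer with $JL\le N$, and put $B=4(8eN/L)^\beta$. Let $X=(X_1,\dots,X_N)$ have law $\mu^N$ conditioned on an event of probability at least $1/2$. Let $I_1,\dots,I_d\in[N]$ be distinct indices determined by $X$.*

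*There is a procedure that reads at most $JLB$ draws in expectation, stores at most $JL$ of them, and outputs a sample of $X$ and a set $H\subseteq[d]$ such that:*

1. *the level $X_{I_k}$ is stored for every $k\notin H$;*
2. *with probability at least $1/2$, $|H\cap[k]|\le bk/\beta$ for all $k\le d$.*

*Proof.* Put $d_0=0$ and $d_j=\min(d,\lfloor b^j\rfloor)$ for $j\geq1$. Then $d_1\ge1$ and $d_J=d$.

*An offline experiment.* Given $X$, form a sequence $\sigma$ of $JL$ distinct indices, in $J$ blocks of length $L$. Block $j$ is a uniform sequence of distinct unused indices, conditioned on containing every unused index among $I_1,\dots,I_{d_j}$. At most $d_j-d_{j-1}\le L$ indices are required, so this is well defined. Set $Y_t=X_{\sigma_t}$, and let $p_t$ be the conditional law of $Y_t$ given $Y_1,\dots,Y_{t-1}$.

Compare this with the experiment in which neither $X$ nor the blocks are conditioned. There the $Y_t$ are independent with law $\mu$. An unconditioned block drawn from $N'\le N$ unused indices contains $s$ prescribed ones with probability

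$$\binom Ls\Big/\binom{N'}s\ \ge\ \Big(\frac L{eN}\Big)^s.$$

So the joint law of $X$ and the first $j$ blocks has density at most $2(eN/L)^{d_j}$ with respect to the unconditioned experiment. Density bounds pass to functions of the sample. Hence, almost surely,

$$\prod_{t\le jL}\frac{p_t(Y_t)}{\mu(Y_t)}\le2\Big(\frac{eN}L\Big)^{d_j}\qquad(j=1,\dots,J).\tag{1}$$

*The online procedure.* Generate $Y_1,\dots,Y_{JL}$ in order. At position $t$, call $\theta$ *expensive* if $p_t(\theta)>B\mu(\theta)$, and *cheap* otherwise. Let $h_t$ be the $p_t$-mass of the expensive levels.

- With probability $h_t$, sample $Y_t$ internally from $p_t$ conditioned on being expensive. Store nothing, and call the position *imagined*.
- Otherwise, read the stream until a draw is accepted. Reject expensive levels, and accept a cheap level $\theta$ with probability $p_t(\theta)/(B\mu(\theta))$. Store the accepted level as $Y_t$.

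In the second case, each draw is accepted with probability $(1-h_t)/B$, and the accepted level has law $p_t$ conditioned on being cheap. Thus $Y_t$ has conditional law $p_t$, and position $t$ uses at most $B$ draws in expectation.

At the end, sample $(X,\sigma)$ internally from its conditional law given $Y$. The triple $(X,\sigma,Y)$ then has the law of the offline experiment. Let $H$ consist of those $k$ for which $I_k$ occupies an imagined position of $\sigma$. Claim 1 follows.

*Few positions are imagined.* Define $W_0=1$ and

$$W_t=W_{t-1}\sqrt{\frac{\mu(Y_t)}{p_t(Y_t)}}\cdot\begin{cases}\sqrt B/2&\text{if position $t$ is imagined,}\\ 1&\text{otherwise.}\end{cases}$$

Position $t$ is imagined exactly when $Y_t$ is expensive. Given $Y_1,\dots,Y_{t-1}$, the expectation of $W_t/W_{t-1}$ is therefore

$$\sum_{\theta\text{ cheap}}\sqrt{p_t(\theta)\mu(\theta)}+\frac{\sqrt B}2\sum_{\theta\text{ expensive}}\sqrt{p_t(\theta)\mu(\theta)}\ \le\ \sqrt{1-h_t}+\frac{h_t}2\ \le\ 1 .$$

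Here the first sum is bounded by Cauchy–Schwarz, and the second uses $\mu(\theta)<p_t(\theta)/B$. So $W$ is a nonnegative supermartingale. By Ville's maximal inequality, $\Pr[\max_tW_t\ge2]\le1/2$.

Suppose that $\max_tW_t<2$, and let $m_j$ count the imagined positions in the first $j$ blocks. Squaring $W_{jL}<2$ and using (1) gives

$$\Big(\frac{8eN}L\Big)^{\beta m_j}=\Big(\frac B4\Big)^{m_j}\le8\Big(\frac{eN}L\Big)^{d_j}\le\Big(\frac{8eN}L\Big)^{d_j}.$$

Thus $m_j\le d_j/\beta$.

Given $k\le d$, let $j\ge1$ be least with $d_j\ge k$. Then $b^{j-1}\le k$, so $d_j\le bk$. The indices $I_1,\dots,I_k$ all occur in the first $j$ blocks. Hence $|H\cap[k]|\le m_j\le bk/\beta$. ∎

### A.4 Proofs of the Upper Bounds

Write $\bar r=r-R^*$ for excess regret. Let $\mathcal E$ be the event that a pool $X\sim\mu^N$ contains an $\alpha$-faithful set of at most $d$ levels. For each $X\in\mathcal E$, fix a set $D(X)$ of exactly $d$ indices whose levels include such a set.

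*Proof of Theorem 2.* For $z\in\Theta$, let

$$P_z=\{\pi\in\Delta(\Pi):\ r(\pi,z)\ge r(\pi,\theta)\text{ for all }\theta\}$$

be the polytope of policies for which $z$ is a worst level. Say that a nonempty set $S$ *protects* $z$ if

$$\bar r(\pi,S)\ge\frac{b-1}{\alpha b}\,\bar r(\pi,z)\qquad\text{for all }\pi\in P_z.$$

Supersets of $S$ then protect $z$ as well. The polytopes cover $\Delta(\Pi)$, and $\bar r(\pi,z)=R(\pi)-R^*\ge0$ on $P_z$. It therefore suffices to protect every $z$ with $P_z\ne\emptyset$.

*Importance weights.* Fix $X\in\mathcal E$ and such a level $z$. Faithfulness gives $\max_{i\in D(X)}\bar r(\pi,X_i)\ge\bar r(\pi,z)/\alpha$ on $P_z$. Regret on a fixed level is affine in $\pi$, so the minimax theorem yields a distribution $q_z$ on $D(X)$ with

$$\sum_{i\in D(X)}q_z(i)\,\bar r(\pi,X_i)\ \ge\ \bar r(\pi,z)/\alpha\qquad\text{for all }\pi\in P_z.\tag{2}$$

Suppose that we delete indices of total weight $h\le1/(\alpha b)$, leaving a set of levels $S$. This set is nonempty because $h<1$. For $\pi\in P_z$, each deleted term has $\bar r(\pi,X_i)\le\bar r(\pi,z)$, so (2) implies

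$$(1-h)\,\bar r(\pi,S)\ \ge\ \Big(\frac1\alpha-h\Big)\bar r(\pi,z)\ \ge\ \frac{b-1}{\alpha b}\,\bar r(\pi,z)\ \ge\ 0 .$$

Hence $S$ protects $z$.

*One attempt.* Let $U$ be the set of levels still to be protected. For each $X\in\mathcal E$, let $q$ be the average of $q_z$ over $z\in U$. List $D(X)$ as $I_1,\dots,I_d$ so that the weights $w_k=q(I_k)$ are nonincreasing, and put $w_{d+1}=0$.

Run Lemma 2 with the event $\mathcal E$, with $\beta=b^3\alpha$ and with $L=\lfloor K/(2J)\rfloor$. Since $J\le Q$, we have $L\ge d$, $L\ge K/(4J)$ and $JL\le K/2\le N$.

Call the attempt *successful* if the inequalities in claim 2 of the lemma hold. The curator can check them, and they hold with conditional probability at least $1/2$. On success, summation by parts gives

$$\sum_{k\in H}w_k=\sum_{k=1}^d(w_k-w_{k+1})\,|H\cap[k]|\ \le\ \frac b\beta\sum_{k=1}^dk(w_k-w_{k+1})=\frac1{\alpha b^2}.$$

By Markov's inequality, at most $|U|/b$ levels $z\in U$ have $q_z(\{I_k:k\in H\})>1/(\alpha b)$. The stored set $\{X_{I_k}:k\notin H\}$ protects all the others.

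On success, the curator keeps this set permanently and removes the protected levels from $U$. It releases all other storage used by the attempt. On failure, it releases all storage used by the attempt.

*Accounting.* Since $|\Theta|/b^Q<1$, the set $U$ is empty after at most $Q$ successes. The buffer never holds more than $Qd+JL\le K$ levels. The expected number of attempts is at most $2Q$. Conditionally on the past, each attempt reads at most $JLB\le KB/2$ draws in expectation. The expected total is therefore at most

$$QKB\le4QK\Big(\frac{32eJN}K\Big)^{b^3\alpha},$$

and $32e<87$. ∎

*Proof of Corollary 1.* For the lower bound, apply Theorem 1 with $c=1/\ln N$ and $\eta=0$. Then $\alpha-g\le c\alpha^2$, so

$$\Big(\frac N{16K}\Big)^g\ge e^{-\alpha^2}\Big(\frac N{16K}\Big)^\alpha.$$

Also $n\le N^\alpha$ and $1-K/n\ge0.9>R^*$. Hence $T^*\ge(1-1/n)\lfloor n/(8\ell)\rfloor=\Omega_\alpha(K(N/K)^\alpha/\log N)$.

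For the upper bound, apply Theorem 2 with $b=1+1/\ln N$. Then $J\le Q=O_\alpha(\log^2N)$, so $2dQ\le K$ when $C$ is large. Moreover $b^3\le1+7/\ln N$ and $J\le K$, which gives

$$\Big(\frac{87JN}K\Big)^{(b^3-1)\alpha}\le(87N)^{7\alpha/\ln N}=O_\alpha(1).$$

The expected number of draws is thus $O_\alpha(QJ^\alpha K(N/K)^\alpha)$. All $0$-solutions of the resulting faithful buffer have minimax regret. ∎

*Proof of Proposition 1.* Let $\nu$ be the law of $X_i$, where $X$ is conditioned on $\mathcal E$ and $i$ is uniform in $D(X)$. A level $\theta$ occurs $N\mu(\theta)$ times in an unconditioned pool on average, so $\nu(\theta)\le(2N/d)\mu(\theta)$. Rejection sampling therefore produces $ds$ independent samples from $\nu$ using $2Ns$ draws in expectation. Let $S$ be the set of these samples.

By faithfulness, for each policy $\pi'$ the set

$$\{\theta:\ \alpha\,\bar r(\pi',\theta)\ge R(\pi')-R^*\}$$

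has $\nu$-mass at least $1/d$. The set $S$ misses it with probability at most $e^{-s}$. There are at most $|\Pi|^k$ uniform mixtures of $k$ deterministic policies, with repetition allowed. With probability at least $1-1/e$, all of them satisfy $R(\pi')-R^*\le\alpha\,\bar r(\pi',S)$.

Let $\pi$ be an $\eta$-solution of $S$, so that $\bar r(\pi,S)\le\eta$. Sample $k$ deterministic policies from $\pi$. Since $2|\Theta|e^{-2k\varepsilon^2}<1$, Hoeffding's inequality shows that some such mixture $\pi'$ has regret within $\varepsilon$ of that of $\pi$ on every level. Therefore

$$R(\pi)-R^*\le\varepsilon+\alpha\,\bar r(\pi',S)\le\varepsilon+\alpha(\eta+\varepsilon).\qquad∎$$
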